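\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\vp}{v_{\perp}}

\title{Global Range-only Target Encirclement up to the Exact Turn-rate Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how a constant-speed robot with a limited turn rate can keep a prescribed time-varying distance from a target when it measures only that distance. Consider a stationary target and a pattern that is bounded and bounded away from zero. We show that the differential inequality needed to fly the pattern at all is also sufficient for a second-order controller to track it exponentially from every initial pose. Neither the range rate nor any spare turn rate is required, and small range noise and slow target motion cause proportionally small errors. For a target with an unknown constant velocity, a higher-order controller tracks such patterns globally and exponentially with zero steady-state error. This requires that the bounds on the radial speed and the target speed sum to less than the speed of the robot, and that the turn rate suffices to hold the pattern at every bearing.
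\end{abstract}

\section{Introduction}

Keeping a robot at a prescribed distance from a target is a basic step in surveillance and escort missions. The task is called \emph{circumnavigation} when the distance is constant, and \emph{target encirclement} with a pattern when it follows a reference $r(t)$. Known solutions differ mainly in what the robot measures.

A robot that knows its own position can locate the target from ranges \cite{Shames}. Without positions, but with the range and its rate, one can use the sliding mode law of \cite{Matveev11} or its extension to time-varying fields \cite{Matveev15}. Our starting point is the backstepping law of Dong, You and Song \cite{DYS}. Their main theorem \cite[Section 5]{DYS} gives eventual exponential tracking around a stationary target when $\ddot r$ is bounded and $\sup|\dot r|$ is less than the speed of the robot. It assumes the exact range rate and an initial heading in a given half of the circle, and it puts no limit on the turn rate.

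With the range alone, sliding mode differentiators are used in \cite{Cao,DYXH}, and continuous dynamic output feedback in \cite{Ajami,WMY,WMH,Singh}. These works treat a constant radius. Those that allow the target to move \cite{DYXH,WMH} guarantee only a bounded steady-state error.

This work treats time-varying patterns with the range alone, from every initial pose, under a prescribed turn-rate limit.
\begin{itemize}
\item For a stationary target, every pattern that the robot can fly, and that is bounded and bounded away from zero, is tracked exponentially (Proposition~\ref{main}). The pattern may use the full turn rate and the full radial speed. For such bounded patterns, full state information would not make any further pattern trackable (Corollary~\ref{sharp}).
\item For these patterns, the error caused by small range noise and slow target motion is proportional to their size (Corollary~\ref{robust}).
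\item Every pattern of \cite{DYS} with $\inf r>0$, bounded or not, is tracked as soon as the robot can fly it. Any positive turn-rate margin and one controller switch give an arbitrary exponential rate (Corollary~\ref{fast}).
\item For a target with an unknown constant velocity, the error tends to zero exponentially under the speed and turn-rate conditions \eqref{M} (Proposition~\ref{moving}). For a constant radius, the turn-rate condition is also necessary.
\end{itemize}

Section~\ref{s2} states the problem and Section~\ref{s3} presents the controller. Sections~\ref{s4} and~\ref{s5} treat stationary and moving targets. Section~\ref{s6} gives examples, and Section~\ref{s7} concludes.

\section{Problem Formulation}\label{s2}

Identify the plane with $\mathbb C$ and write $z^*$ for the conjugate of $z$. The position $p$ and heading $\theta\in\mathbb R$ of the robot obey
\begin{equation}\label{robot}
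\dot p=ve^{i\theta},\qquad \dot\theta=u,\qquad |u|\le\bar u,
\end{equation}
where $v,\bar u>0$ are known and $u$ is measurable. Put $\rho=v/\bar u$. Relations involving derivatives are understood almost everywhere.

The target is at an unknown position $p_o$, and only $d=|p-p_o|$ is measured. In the frame of the robot, let $z=e^{-i\theta}(p-p_o)=de^{-i\phi}$ and $w=e^{-i\theta}\dot p_o$. Then
\begin{equation}\label{body}
\dot z=v-w-iuz,\qquad \frac{\mathrm d}{\mathrm dt}\frac{d^2}{2}=v\re z-\re(z^*w).
\end{equation}
The target is stationary ($w=0$) unless stated otherwise.

A \emph{pattern} is a function $r:[0,\infty)\to(0,\infty)$ with a locally Lipschitz derivative. The objective is
\begin{equation}\label{obj}
d(t)-r(t)\to0,\qquad \dot d(t)-\dot r(t)\to0\qquad(t\to\infty).
\end{equation}
We call $r$ \emph{feasible} if
\begin{equation}\label{F}\tag{F}
|\dot r|\le v\quad\text{and}\quad \bigl|\vp^2/r-\ddot r\bigr|\le\bar u\,\vp,\qquad\text{where }\vp=\sqrt{v^2-\dot r^2}.
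\end{equation}
For a feasible pattern, define
\[
\phi_r=\arccos\frac{\dot r}{v},\qquad u_r=\frac{\vp^2/r-\ddot r}{\vp},\qquad
\tau(t)=\int_0^t\frac vr,\qquad \psi(t)=\int_0^t\frac{\vp}{r},
\]
with $u_r=0$ where $\vp=0$. Thus $|u_r|\le\bar u$. The function $\psi$ is the angle swept around the target, and $\tau$ is the path length in units of the current distance. Since $r\le r(0)+vt$, we have $\tau\to\infty$.

A prime will denote $\mathrm d/\mathrm d\tau$. With $s=\vp/v=\sin\phi_r$, we have $\psi'=s$ and $r'=r\cos\phi_r$. The following condition says that the pattern keeps going around the target:
\begin{equation}\label{W}\tag{W}
\text{for some $T$, the angle $\psi$ gains at least $2\pi$ on every $\tau$-interval of length $T$.}
\end{equation}
Necessarily $T\ge2\pi$.

\begin{lem}\label{patterns}
\textup{(a)} If $d\equiv r$ along some motion of \eqref{robot}, then \eqref{F} holds.

\textup{(b)} Under \eqref{F}, $\phi_r$ is locally Lipschitz and $\phi_r'=\omega-s$, where $\omega=ru_r/v$.

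\textup{(c)} Under \eqref{F}, condition \eqref{W} holds if $\sup|\dot r|<v$, and also if $0<\inf r\le\sup r<\infty$.

\textup{(d)} Under \eqref{F} and \eqref{W}, $r\ge c_0\rho$, where $c_0=\pi e^{-T}/T<1/2$.
\end{lem}

\begin{proof}
(a) We have $\dot d=v\cos\phi$ and $\dot\phi=u-(v/d)\sin\phi$. Hence $(v^2-\dot d^2)/d-\ddot d=uv\sin\phi$.

(b) By \eqref{F}, $|\ddot r|\le(\bar u+v/r)\vp$. So for each $\epsilon>0$, the time derivative of $(\vp^2+\epsilon)^{1/2}$ has modulus at most $v(\bar u+v/r)$. Letting $\epsilon\to0$ shows that $\vp$ is locally Lipschitz, and hence so is $\phi_r=\arg(\dot r+i\vp)$. Where $\vp>0$, we have $\dot\phi_r=-\ddot r/\vp=u_r-\vp/r$. On the set $\{\vp=0\}=\{\phi_r\in\{0,\pi\}\}$, both $\dot\phi_r$ and $u_r-\vp/r$ vanish almost everywhere.

(c) In the first case, $\inf s>0$. In the second, $|\phi_r'|\le M:=1+\sup r/\rho$. Since $(\log r)'=\cos\phi_r$, every $\tau$-interval of length $T_1=1+2\log(\sup r/\inf r)$ contains a point where $|\cos\phi_r|\le1/2$. Then $s\ge1/2$ during the next $1/(3M)$ units of $\tau$. So $\psi$ gains at least $1/(6M)$ on every interval of length $T_1+1$.

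(d) By (b), the integral of $\omega$ over $[\tau_0,\tau_0+T]$ is at least $2\pi-\pi$. On this interval, $\omega\le r/\rho\le e^Tr(\tau_0)/\rho$.
\end{proof}

Where $\vp>0$, part (a) is a special case of \cite[Proposition 4.1]{Matveev15}. Our concern is its converse.

\section{Controller Design}\label{s3}

\subsection{The range-only controller}

Choose any $k_1>0$ and $k_2\in(0,1)$. Let $\sat$ be the projection of $\mathbb R$ onto $[-1,1]$, and put
\[
f(\zeta)=\frac{\im\zeta}{r+|\zeta|}.
\]
The controller has one complex state $\xi$:
\begin{equation}\label{ctrl}
\begin{aligned}
\hat z&=\xi+\frac{k_1d^2}{2r},&
\dot\xi&=v-iu\hat z-\frac{k_1v}{r}\re\hat z+\frac{k_1\dot r\,d^2}{2r^2},\\
\hat\zeta&=e^{i\phi_r}\hat z-r,&
u&=\bar u\sat\Bigl(\frac1{\bar u}\Bigl[u_r+\frac{k_2\vp}{r}f(\hat\zeta)\Bigr]\Bigr).
\end{aligned}
\end{equation}
The closed loop is measurable in time and locally Lipschitz in the state. As $|u|\le\bar u$, neither $z$ nor $\xi$ can escape in finite time. Solutions therefore exist on $[0,\infty)$ and are unique, even if the robot passes over the target.

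\subsection{Interpreting \eqref{ctrl} through a virtual center}

The point $p_c=p-re^{i(\theta-\phi_r)}$ is always at distance $r$ from the robot, and the controller steers it to the target. Define the error $\zeta=e^{i\phi_r}z-r$, so that $|\zeta|=|p_c-p_o|$. Whenever $d>0$,
\begin{equation}\label{out}
|d-r|\le|\zeta|,\qquad |e^{i\phi}-e^{i\phi_r}|\le2|\zeta|/r.
\end{equation}
Put $a=r(u-u_r)/v$ and $\nu=-e^{i\phi_r}w/v$. By \eqref{body} and Lemma~\ref{patterns}(b),
\begin{equation}\label{err}
\zeta'=-i(s+a)\zeta-iar+r\nu.
\end{equation}
For $\nu=0$, this gives $(|\zeta|^2)'=-2ar\im\zeta$. Only the sign of the correction $a$ matters for the decrease of $|\zeta|$, and saturation cannot reverse this sign because $|u_r|\le\bar u$. For the same reason,
\begin{equation}\label{cap}
|a|\le k_2s\quad\text{whatever the estimate $\hat z$ is.}
\end{equation}
For a stationary target, \eqref{body} and \eqref{ctrl} show that the estimation error $\eta=z-\hat z$ satisfies
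\begin{equation}\label{obs}
\eta'=-i\theta'\eta-k_1\re\eta.
\end{equation}

\subsection{Comparison with the literature}

Several ingredients of \eqref{ctrl} are known. The feedback is of the damping type of Jurdjevic and Quinn \cite{JQ}. For a constant radius, a passivity-based design appears in \cite{EM} and the virtual center in \cite{WMY}. Observers with a dissipative error driven by the squared range appear in \cite{Ajami,Brivadis}.

Two further difficulties must be resolved here. First, \eqref{obs} converges only if the robot keeps turning, and $u_r$ may change sign. Second, when $|u_r|=\bar u$, a correction is available in one direction only. Lemmas~\ref{observer} and~\ref{authority} address these points.

The law of \cite{Matveev15} can be applied to patterns through the field $r(t)-|p-p_o|$, and it allows maneuvering targets. However, it needs the range rate, strict margins in speed and turn rate throughout an operational zone, and initial turning discs inside that zone.

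The heading restriction of \cite{DYS} cannot be dropped for the law given there, because of the unstable equilibria noted in that paper. With its parameters $v=0.5$, $r\equiv2$ and its Table~1, that law gives $u=0.5/d+9(d-2)$ when $\dot d=0$ and $0.01<d<2$. Hence the clockwise circle of radius $1+\sqrt8/3$ is a closed-loop trajectory that violates \eqref{obj}.

\section{Encirclement of a Stationary Target}\label{s4}

\subsection{Stability and convergence}

\begin{prop}\label{main}
Let the target be stationary, let $r$ satisfy \eqref{F} and \eqref{W}, and let $k_1>0$ and $0<k_2<1$. There are $C,\lambda>0$, depending only on $T,k_1,k_2$, such that for every initial pose and every $\xi(0)$, the controller \eqref{ctrl} gives $|u|\le\bar u$ and
\begin{equation}\label{bound}
|\zeta(t)|\le CE\exp\bigl(-\lambda\,[\tau(t)-CE/\rho]_+\bigr),\qquad E=|\zeta(0)|+|z(0)-\hat z(0)|.
\end{equation}
In particular, \eqref{obj} holds. If $0<\inf r\le\sup r<\infty$, then \eqref{F} alone suffices, and the convergence in \eqref{obj} is exponential in $t$.
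\end{prop}

\subsection{Proof of Proposition \ref{main}}

Lemma~\ref{observer} shows that the observer converges for every input obeying \eqref{cap}. Lemma~\ref{authority} shows that the robot can turn to the right of the pattern by a definite amount in every half lap. Lemma~\ref{track} turns these facts into convergence. In this subsection, intervals and integrals refer to $\tau$, and $C$ denotes constants that may change from line to line.

\begin{lem}\label{observer}
Assume \eqref{F}, \eqref{W} and \eqref{cap}. There are $C,\lambda_0>0$, depending only on $T,k_1,k_2$, such that every solution of \eqref{obs} satisfies $|\eta(\tau_2)|\le Ce^{-\lambda_0(\tau_2-\tau_1)}|\eta(\tau_1)|$ for $\tau_2\ge\tau_1\ge0$.
\end{lem}

\begin{proof}
Let $N=\lceil1/(1-k_2)\rceil$, and let $I$ be an interval of length $T_o=(N+1)T$. We first show that
\begin{equation}\label{pe}
\int_I|\sin(\theta-\beta)|\ge\mu_o:=\pi(1-k_2)e^{-2T}\qquad\text{for all }\beta\in\mathbb R.
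\end{equation}
The angle $\chi=\theta-\phi_r$ satisfies $\chi'=s+a\in[(1-k_2)s,2s]$. So the first $NT$ units of $I$ contain a time $\tau_*$ with $\chi(\tau_*)-\beta\in\pi\mathbb Z$. For $\tau\ge\tau_*$, put $X=\chi-\chi(\tau_*)\ge0$. Then
\[
X'\le2s=2\sin(\theta-\chi)\le2|\sin(\theta-\beta)|+2|\sin(\chi-\beta)|\le2|\sin(\theta-\beta)|+2X.
\]
Gronwall's inequality gives
\[
2\pi(1-k_2)\le X(\tau_*+T)\le2e^{2T}\int_I|\sin(\theta-\beta)|,
\]
which is \eqref{pe}.

The rest is the usual persistent excitation argument \cite{Anderson}. Write the value of $e^{i\theta}\eta$ at the left end of $I$ as $iDe^{i\beta}$ with $D\ge0$, and put $Q=\int_I|\re\eta|$. Since $(e^{i\theta}\eta)'=-k_1e^{i\theta}\re\eta$, we have $D|\sin(\theta-\beta)|\le|\re\eta|+k_1Q$ on $I$. Hence $Q\ge\mu_oD/(1+k_1T_o)$. As $(|\eta|^2)'=-2k_1(\re\eta)^2$, the function $|\eta|^2$ is nonincreasing and loses at least $2k_1Q^2/T_o$ on $I$. This is at least a fixed fraction of $D^2$.
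\end{proof}

\begin{lem}\label{authority}
Assume \eqref{F} and \eqref{W}. Put $\varepsilon=\arctan e^{-T}$ and $\gamma=\min\{k_2s,\ r(\bar u+u_r)/v\}$. There is $\mu>0$, depending only on $T$ and $k_2$, such that $\int_J\gamma\ge\mu$ for every interval $J$ with $\int_Js=\pi-2\varepsilon$.
\end{lem}

\begin{proof}
By \eqref{W}, $|J|<T$. Let $g=1+u_r/\bar u=1+\rho\omega/r\in[0,2]$. Lemma~\ref{patterns}(d) gives $\gamma=\min\{k_2s,rg/\rho\}\ge k_2c_0sg$, so it suffices to bound $\int_Jsg$ from below. The function $x=\cos\phi_r$ satisfies
\begin{equation}\label{ric}
x'=1-x^2-s\omega.
\end{equation}

\emph{Case 1: $r\ge(T+2)\rho$ on $J$.} By \eqref{ric} and $r'=rx$,
\[
sg=s+\rho(1-2x^2)/r-\rho(x/r)'.
\]
The integrals of the last two terms have moduli at most $T/(T+2)$ and $2/(T+2)$. Thus $\int_Jsg\ge\pi-2\varepsilon-1>1$.

\emph{Case 2: $r<(T+2)\rho$ somewhere on $J$.} Then $r\le(T+2)e^T\rho$ on $J$, and so $g\ge\omega_+e^{-T}/(T+2)$. It remains to bound $B=\int_Js\omega_+$ from below. We do this by comparison with straight-line motion.

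Let $\tau_*$ be a zero of $x$ in $J$. If there is none, take the left end of $J$ when $x>0$ and the right end when $x<0$. Put $h=\tanh(\tau-\tau_*)$. By \eqref{ric},
\[
(h-x)'\le2|h-x|+s\omega_+.
\]
Gronwall's inequality, applied forward to $(h-x)_+$ and backward to $(x-h)_+$, gives $x\ge h-e^{2T}B$ for $\tau>\tau_*$ and $x\le h+e^{2T}B$ for $\tau<\tau_*$. Hence $|x|\ge|h|-e^{2T}B$ on $J$, and
\[
s^2=1-x^2\le\operatorname{sech}^2(\tau-\tau_*)+2e^{2T}B.
\]
Since $\int_{-T}^T\operatorname{sech}=\pi-4\varepsilon$, we obtain
\[
\pi-2\varepsilon=\int_Js\le\pi-4\varepsilon+Te^T\sqrt{2B}.
\]
Therefore $B\ge2\varepsilon^2e^{-2T}/T^2$.
\end{proof}

The next lemma is stated in a form that also covers noise and moving targets.

\begin{lem}\label{track}
Let $r\ge r_0>0$ and $|r'|\le r$. Let $s\ge0$ have integral at least $2\pi$ on every interval of length $T$, and let $\zeta$ solve \eqref{err}. Suppose that locally integrable functions $a_0$, $\delta$, $\gamma\ge0$ and constants $\varepsilon\in(0,\pi/2)$, $\mu>0$ satisfy
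\begin{enumerate}
\item[\textup{(i)}] $|a-a_0|+|\nu|\le\delta$;
\item[\textup{(ii)}] $a_0f(\zeta)\ge0$ and $|a_0|\le2|f(\zeta)|$, and $|a_0|\ge\gamma|f(\zeta)|$ whenever $f(\zeta)<0$;
\item[\textup{(iii)}] $\int_J(\gamma+|a_0|+\delta)\ge\mu$ for every interval $J$ with $\int_Js=\pi-2\varepsilon$.
\end{enumerate}
Put $I_j=[2jT,2(j+1)T]$, $D_j=|\zeta(2jT)|$ and $P_j=\int_{I_j}r\delta$. There are $c\in(0,1)$ and $C_1\ge1$, depending only on $T,\varepsilon,\mu$, such that
\begin{equation}\label{rec}
\max_{I_j}|\zeta|\le D_j+P_j,\qquad D_{j+1}\le D_j-c\min\{D_j,r_0\}+C_1P_j.
\end{equation}
If moreover $r\delta\le Be^{-\lambda_0\tau}$ with $\lambda_0>0$, then
\[
|\zeta(\tau)|\le CE\exp\bigl(-\lambda[\tau-CE/r_0]_+\bigr),\qquad E=D_0+B,
\]
where $C,\lambda>0$ depend only on $T,\varepsilon,\mu,\lambda_0$.
\end{lem}

\begin{proof}
By (ii), $a_0\im\zeta\ge a_0^2(r+|\zeta|)/2$. So \eqref{err} and (i) give
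\begin{equation}\label{diss}
|\zeta|'\le-\frac{r(r+|\zeta|)}{2|\zeta|}\,a_0^2+r\delta,
\end{equation}
where the first term is read as zero if $\zeta=0$ (in which case $a_0=0$). This proves the first inequality in \eqref{rec}.

Fix $j$, and write $I,D,P$ for $I_j,D_j,P_j$. Put
\[
r_j=r(2jT),\quad \Lambda=e^{2T},\quad x=\min\{1,D/r_j\},\quad
c_1=\min\Bigl\{\frac{\sin\varepsilon}{4(2+\Lambda)},\frac\mu2\Bigr\}.
\]
On $I$ we have $r_j/\Lambda\le r\le\Lambda r_j$. Also $xr_j\ge\min\{D,r_0\}$. If $\Lambda P\ge c_1xr_j$, then the second inequality in \eqref{rec} follows from the first, for any $c<1$ and $C_1=1+\Lambda/c_1$.

So assume $\Lambda P<c_1xr_j$. Then $D>0$, and on $I$,
\[
\int_I\delta<c_1x,\qquad|\zeta|\le2D,\qquad r+|\zeta|\le(2+\Lambda)D/x.
\]
We claim that $A:=\int_I|a_0|\ge c_2x$ for some $c_2>0$ depending only on $T,\varepsilon,\mu$. To see this we may suppose that $A<c_1x$. Let $\Psi(\tau)=\int_{2jT}^\tau s$. By \eqref{err},
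\[
|(e^{i\Psi}\zeta)'|\le(|a_0|+\delta)(r+|\zeta|).
\]
Hence, on $I$,
\[
|\zeta-e^{-i\Psi}\zeta(2jT)|\le2c_1(2+\Lambda)D\le\tfrac12D\sin\varepsilon.
\]
Since $\Psi$ gains at least $4\pi$ on $I$, there is $J\subset I$ on which $\Psi-\arg\zeta(2jT)$ runs from $\varepsilon$ to $\pi-\varepsilon$ modulo $2\pi$. On $J$ we have $\im\zeta\le-\frac12D\sin\varepsilon$, and so $f(\zeta)\le-2c_1x$. Now (ii) and (iii) give
\[
\mu\le\frac{A}{2c_1x}+A+c_1x\le\frac Ax\Bigl(1+\frac1{2c_1}\Bigr)+\frac\mu2,
\]
which proves the claim.

The coefficient of $a_0^2$ in \eqref{diss} has modulus at least $r_j/(4\Lambda^2x)$, and $\int_Ia_0^2\ge A^2/(2T)$. Therefore
\[
D_{j+1}\le D-\frac{c_2^2}{8\Lambda^2T}\,xr_j+P,
\]
which completes the proof of \eqref{rec}.

For the last assertion, let $q=e^{-2T\lambda_0}$, so that $P_j\le2TBq^j$. Put
\[
W_j=D_j+\frac{4TC_1}{1-q}Bq^j,\qquad c_3=\min\Bigl\{c,\frac{1-q}{2}\Bigr\}.
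\]
Then \eqref{rec} gives $W_{j+1}\le W_j-c_3\min\{W_j,r_0\}$. Thus $W_j\le r_0$ after at most $W_0/(c_3r_0)$ steps, and from then on $W_{j+1}\le(1-c_3)W_j$. Finally, $|\zeta|\le D_j+P_j\le W_j$ on $I_j$, and $W_0\le CE$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Let $u^0$ be the input in \eqref{ctrl} with $\zeta$ in place of $\hat\zeta$, and put $a_0=r(u^0-u_r)/v$. Then $a_0$ is the projection of $k_2sf(\zeta)$ onto the interval
\[
[-r(\bar u+u_r)/v,\ r(\bar u-u_r)/v],
\]
which contains $0$. Since $|f|\le1$, condition (ii) of Lemma~\ref{track} holds with the $\gamma$ of Lemma~\ref{authority}, and that lemma gives (iii). The identity
\[
f(\zeta)-f(\hat\zeta)=\frac{\im(\zeta-\hat\zeta)+f(\hat\zeta)(|\hat\zeta|-|\zeta|)}{r+|\zeta|}
\]
shows that (i) holds with
\begin{equation}\label{delta}
\delta=\frac{2|z-\hat z|}{r+|\zeta|}+|\nu|.
\end{equation}
Here $\nu=0$, so Lemma~\ref{observer} gives $r\delta\le C|\eta(0)|e^{-\lambda_0\tau}$. Lemma~\ref{track} with $r_0=c_0\rho$ proves \eqref{bound}, and \eqref{out} then gives \eqref{obj}. The last statement follows from Lemma~\ref{patterns}(c) and $\tau\ge vt/\sup r$.
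\end{proof}

\subsection{Sharpness, robustness and unbounded patterns}

\begin{cor}\label{sharp}
Let the target be stationary and $0<\inf r\le\sup r<\infty$. The following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Some input with $|u|\le\bar u$ achieves \eqref{obj} from some initial pose.
\item[\textup{(b)}] One range-only controller with $|u|\le\bar u$ achieves \eqref{obj} from every initial pose.
\end{enumerate}
If $r$ is periodic, both are equivalent to \eqref{F}.
\end{cor}

\begin{proof}
Clearly (b) implies (a), and \eqref{F} implies (b) by Proposition~\ref{main}. Assume (a), and let $d_*$ be the range along that motion. From some time $t_1$ on, $d_*$ is a pattern that is bounded and bounded away from zero. It is feasible by Lemma~\ref{patterns}(a). Use $u=0$ until $t_1$, and then use \eqref{ctrl} with the reference $d_*$. This proves (b).

If $r$ is periodic, shift the motion in (a) by multiples of the period and reduce its initial heading modulo $2\pi$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a motion of \eqref{robot} with $d\equiv r$. Lemma~\ref{patterns}(a) gives \eqref{F}.
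\end{proof}

\begin{cor}\label{robust}
Let $r$ be feasible with $0<\inf r\le\sup r<\infty$. There are $\Delta_0,C>0$ with the following property. Suppose that $|\dot p_o|\le\Delta$ and that \eqref{ctrl} receives $d+n$ in place of $d$, where $n$ is measurable, $|n|\le\Delta$ and $0<\Delta\le\Delta_0$. Then $\limsup_{t\to\infty}|d-r|\le C\Delta$ from every initial state.
\end{cor}

\begin{proof}
Put $m=k_1((d+n)^2-d^2)/(2r)$ and $\eta=z-\hat z+m$. By \eqref{body} and \eqref{ctrl},
\[
\dot\eta=-iu\eta-\frac{k_1v}{r}\re\eta+G,\qquad
G=\Bigl(iu+\frac{k_1v-\dot r}{r}\Bigr)m-w+\frac{k_1}{r}\re(z^*w).
\]
For $\Delta\le1$, we have $|m|+|G|\le C\Delta(1+|\zeta|)$. Also, \eqref{err} gives $|\zeta(\sigma)|\le|\zeta(\tau)|+C(\tau-\sigma)$ for $\sigma\le\tau$. Since \eqref{cap} still holds, Lemma~\ref{observer} and variation of constants give
\[
|\eta(\tau)|\le Ce^{-\lambda_0\tau}|\eta(0)|+C\Delta(1+|\zeta(\tau)|).
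\]
Conditions (i)--(iii) of Lemma~\ref{track} hold as before, and \eqref{delta} is at most $C\Delta$ for large $\tau$. By \eqref{rec}, for large $j$,
\[
D_{j+1}\le D_j-c\min\{D_j,r_0\}+C_2\Delta,
\]
with $C_2$ independent of the initial state. If $C_2\Delta<cr_0$, the right side is a nondecreasing function of $D_j$ whose iterates converge to $C_2\Delta/c$. Hence $\limsup D_j\le C_2\Delta/c$. The first inequality in \eqref{rec} finishes the proof.
\end{proof}

For an unbounded pattern, \eqref{bound} is exponential in $\tau$ but need not be exponential in $t$. Any turn-rate margin restores the latter for the patterns of \cite{DYS}.

\begin{cor}\label{fast}
Let the target be stationary. Suppose that $\inf r>0$, $|\dot r|\le r_v<v$ and $\ddot r$ is bounded, so that $u_r$ is bounded. If $\bar u\ge\|u_r\|_\infty$, then \eqref{ctrl} achieves \eqref{obj} from every initial state. If $\bar u>\|u_r\|_\infty$, then for each $\lambda>0$ there is a range-only controller, with one switch and $|u|\le\bar u$, that gives $|d-r|+|\dot d-\dot r|=O(e^{-\lambda t})$ from every initial pose.
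\end{cor}

\begin{proof}
The first claim follows from Proposition~\ref{main} and Lemma~\ref{patterns}(c). For the second, take $\kappa\ge1$, put $x_1=d-r$ and $x_2=\dot x_1/\kappa$, and consider the range-only law
\begin{equation}\label{local}
u=u_r+\kappa^2(3x_1-8x_3)/\vp,\qquad\dot x_3=\kappa(x_1-3x_3).
\end{equation}
While $\sin\phi>0$, we have $\ddot d=v_d^2/d-uv_d$ with $v_d=(v^2-\dot d^2)^{1/2}$. Hence
\[
\dot x=\kappa\begin{bmatrix}0&1&0\\-3&0&8\\1&0&-3\end{bmatrix}x+\begin{bmatrix}0\\ \Xi/\kappa\\0\end{bmatrix},
\qquad\Xi=\frac{v_d^2}{d}-\frac{\vp^2}{r}-u(v_d-\vp).
\]
As long as $|u|\le\bar u$, $|x_1|\le\inf r/2$ and $|\dot x_1|\le(v-r_v)/2$, the value $\sin\phi$ cannot vanish, and $|\Xi|/\kappa\le K|x|$ with $K$ independent of $\kappa$.

The matrix has the triple eigenvalue $-1$. For large $\kappa$, a quadratic Lyapunov function of this matrix therefore decays at rate at least $2\lambda$. The three inequalities hold strictly on a small sublevel set, which is thus invariant.

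Run \eqref{ctrl} with $\hat z(0)=0$, so that $E\le2d(0)+r(0)$. By \eqref{bound} and \eqref{out}, there is a time $t_1$, determined by the measured $d(0)$ and the design data, at which $\sin\phi>0$ and $(x_1,x_2,0)$ lies in this sublevel set. Switch to \eqref{local} at $t_1$, with $x_3(t_1)=0$.
\end{proof}

\section{Encirclement of a Target with Unknown Constant Velocity}\label{s5}

Now let $\dot p_o$ be an unknown constant with $|\dot p_o|\le v_o$, where $v_o$ is known. This also models a stationary target in an unknown constant wind.

Suppose that $|\dot r|\le r_v$ and $r_v+v_o<v$. For $w_f\in\mathbb C$ with $|w_f|\le v_o$, redefine
\begin{equation}\label{ref}
\vp=\sqrt{|v-w_f|^2-\dot r^2},\qquad(v-w_f)e^{i\phi_r}=\dot r+i\vp,\qquad
u_r=\frac{\vp^2/r-\ddot r}{v\sin\phi_r}.
\end{equation}
Then $v_0\le\vp\le2v$, where $v_0=((v-v_o)^2-r_v^2)^{1/2}>0$. Taking real parts in \eqref{ref} gives $v|\cos\phi_r|\le r_v+v_o$. By continuity from $w_f=0$, we may therefore take
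\begin{equation}\label{sector}
\phi_r\in[2\varepsilon,\pi-2\varepsilon],\qquad2\varepsilon=\arccos\frac{r_v+v_o}{v}.
\end{equation}
The value $u_r$ is the turn rate that holds the pattern counterclockwise when $w=w_f$. We assume
\begin{equation}\label{M}\tag{M}
0<r_0\le r\le R,\qquad|\dot r|\le r_v<v-v_o,\qquad|u_r|\le\bar u\ \text{ for a.e. $t$ and all }|w_f|\le v_o.
\end{equation}

We use a state augmentation of the kind introduced for single-range navigation \cite{Batista,Indiveri}. With $y=d^2/2$, $\alpha=\re(z^*w)$ and $\beta=|w|^2$,
\begin{equation}\label{aug}
\dot y=v\re z-\alpha,\quad\dot z=v-w-iuz,\quad\dot w=-iuw,\quad\dot\alpha=v\re w-\beta,\quad\dot\beta=0.
\end{equation}
For $X=(y,z,w,\alpha,\beta)\in\mathbb R^7$, this reads $\dot X=\mathcal A(u)X+\mathcal B$ and $y=HX$. Let $\Pi$ be the projection onto the disc of radius $v_o$. The controller combines the Kalman-like observer of \cite{Hammouri} with a slow copy $w_f$ of its velocity estimate:
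\begin{equation}\label{ctrl2}
\begin{aligned}
\dot{\hat X}&=\mathcal A(u)\hat X+\mathcal B+S^{-1}H^\top(y-H\hat X),\\
\dot S&=-k_1S-\mathcal A(u)^\top S-S\mathcal A(u)+H^\top H,\qquad S(0)=I_7,\\
\dot w_f&=-iuw_f+h,\qquad h=k_3(\Pi\hat w-w_f),\qquad w_f(0)=0,\\
u&=\bar u\sat\Bigl(\frac1{\bar u}\Bigl[u_r+\frac{k_2\vp^2}{rv\sin\phi_r}f(e^{i\phi_r}\hat z-r)\Bigr]\Bigr).
\end{aligned}
\end{equation}

\begin{prop}\label{moving}
Assume \eqref{M}, and choose $k_1,k_3>0$ and $k_2\in(0,1)$ with
\begin{equation}\label{gain}
2k_3v_oR<(1-k_2)v_0^2.
\end{equation}
There is $\lambda>0$ such that, for every constant target velocity with $|\dot p_o|\le v_o$, every initial pose and every $\hat X(0)$, the controller \eqref{ctrl2} gives $|u|\le\bar u$ and
\[
|d-r|+|\dot d-\dot r|=O(e^{-\lambda t}).
\]
\end{prop}

No excitation is assumed. The controller will force the robot to keep turning, and two turns are enough.

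\begin{lem}\label{turns}
For each $L>0$, the observability Gramian of $(\mathcal A(u),H)$ on $[0,L]$ is positive definite, uniformly over all inputs with $|u|\le\bar u$ and $\int_0^Lu\,\mathrm dt\ge4\pi$.
\end{lem}

\begin{proof}
Put $\theta(t)=\int_0^tu$. Solutions of $\dot X=\mathcal A(u)X$ have $w=e^{-i\theta}B$ and $z=e^{-i\theta}N(t)$, where $N(t)=A-Bt$ and $A,B\in\mathbb C$. The other components are obtained by integration. So the Gramian depends continuously on $\theta\in C[0,L]$, and the admissible $\theta$ form a compact set. It thus suffices to show that $y\equiv0$ forces $X\equiv0$ for this homogeneous system.

If $y\equiv0$, then $v\re z=\alpha$. Differentiating gives
\begin{equation}\label{zero}
\dot\theta\,\im\bigl(e^{-i\theta}N(t)\bigr)=F(\theta):=2\re(e^{-i\theta}B)-\beta/v.
\end{equation}
By continuity, $|F(\theta(t))|\le\bar u|\im z(t)|$ for all $t$. Suppose that $F$ has no zero. Then $\im z$ never vanishes, so $\arg z$ varies by less than $\pi$. So does $\arg N$, since $N$ traces a segment that avoids $0$. Thus $\theta=\arg N-\arg z$ varies by less than $2\pi$, a contradiction.

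Hence $F(\theta_*)=0$ for some $\theta_*$. At least two of the levels $\theta_*+2\pi\mathbb Z$ lie in $[\theta(0),\theta(L))$. Let $t_1,t_2<L$ be the last times at which $\theta$ takes these two values. If $\im(e^{-i\theta_*}N(t_k))\ne0$, then near $t_k$ equation \eqref{zero} is a smooth explicit differential equation with a constant solution. By uniqueness, $\theta$ would stay constant just after $t_k$, which is impossible.

The affine function $\im(e^{-i\theta_*}N)$ therefore has two zeros, and $N=n(t)e^{i\theta_*}$ with $n$ real and affine. With $\vartheta=\theta-\theta_*$, equation \eqref{zero} becomes
\[
-n\dot\vartheta\sin\vartheta=2\dot n(1-\cos\vartheta).
\]
So $n^2(1-\cos\vartheta)$ is constant, and it vanishes at $t_1$. As $\theta$ is not constant, $n$ vanishes on an interval, and so $n\equiv0$. It follows that $z=w=0$, and then $\alpha=\beta=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{moving}]
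Let $\Phi$ be the transition matrix of $\mathcal A(u)$. Then
\begin{equation}\label{S}
S(t)=e^{-k_1t}\Phi(0,t)^\top\Phi(0,t)+\int_0^te^{-k_1(t-\sigma)}\Phi(\sigma,t)^\top H^\top H\Phi(\sigma,t)\,\mathrm d\sigma.
\end{equation}
Since $|u|\le\bar u$, both $S$ and $S^{-1}$ are bounded on bounded intervals. Also $\frac{\mathrm d}{\mathrm dt}|w_f|\le k_3(v_o-|w_f|)$, so $|w_f|\le v_o$ and $|h|\le2k_3v_o$. The closed loop thus has a unique solution on $[0,\infty)$.

\emph{Step 1: the robot keeps turning.} Put $\chi=\theta-\phi_r$. Differentiating the middle identity in \eqref{ref} and taking real parts gives
\[
\ddot r=\vp\dot\chi-uv\sin\phi_r-\re(he^{i\phi_r}).
\]
Equivalently, $\chi'=s+a$, where
\[
s=\frac{\vp}{v},\qquad a=b\,(u-u_r)+a_h,\qquad b=\frac{r\sin\phi_r}{\vp},\qquad a_h=\frac{r\re(he^{i\phi_r})}{v\vp}.
\]
Both $s$ and $b$ lie between positive constants, and $s\le2$. By \eqref{M} and \eqref{ctrl2}, $b|u-u_r|\le k_2s$. Hence \eqref{gain} gives
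\[
\dot\chi\ge\frac{(1-k_2)v_0}{R}-\frac{2k_3v_o}{v_0}>0.
\]
By \eqref{sector}, there is $L$ such that $\theta$ gains at least $4\pi$ on every time interval of length $L$, whatever the estimates are.

\emph{Step 2: the estimates converge.} Transition matrices over times at most $L$ are uniformly bounded, and so are their inverses. Thus \eqref{S} gives $S(t)\succeq cI_7$ for some $c>0$: use the first term for $t\le L$, and Lemma~\ref{turns} on $[t-L,t]$ for $t\ge L$. For $\tilde X=X-\hat X$,
\[
\frac{\mathrm d}{\mathrm dt}\tilde X^\top S\tilde X=-k_1\tilde X^\top S\tilde X-|H\tilde X|^2,
\]
so $|\tilde X|=O(e^{-k_1t/2})$. Since $|\Pi\hat w-w|\le|\hat w-w|$, we also have
\[
\frac{\mathrm d}{\mathrm dt}|w_f-w|\le-k_3|w_f-w|+k_3|\hat w-w|.
\]
So $z-\hat z$, $w_f-w$ and $h$ decay exponentially, at a rate that depends only on $k_1$ and $k_3$.

\emph{Step 3: the tracking error converges.} For $\zeta=e^{i\phi_r}z-r$, equations \eqref{body} and \eqref{ref} give
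\[
\dot\zeta=-i\dot\chi(\zeta+r)+i\vp+e^{i\phi_r}(w_f-w).
\]
This is \eqref{err} with $\nu=e^{i\phi_r}(w_f-w)/v$. Let $u^0$ be the input in \eqref{ctrl2} with $z$ in place of $\hat z$, and put
\[
a_0=b(u^0-u_r),\qquad\gamma=\min\{k_2s,\ b(\bar u+u_r)\},\qquad\delta=b|u-u^0|+|a_h|+|\nu|.
\]
Conditions (i) and (ii) of Lemma~\ref{track} hold as in the proof of Proposition~\ref{main}. Since $b|u-u^0|\le4|z-\hat z|/r$, Step 2 shows that $r\delta$ decays exponentially.

To check (iii), let $J$ be a $\tau$-interval with $\int_Js=\pi-2\varepsilon$. Then $|J|\ge\pi/4$. By \eqref{sector}, the increment of $\theta=\chi+\phi_r$ on $J$ satisfies
\[
\int_J\frac{ru}{v}\ge(\pi-2\varepsilon)-\int_J|a|-(\pi-4\varepsilon)\ge-\int_J(|a_0|+\delta).
\]
Moreover, $b|u-u_r|\le|a_0|+\delta$ and $r(\bar u+u_r)/v\le C\gamma$. Therefore
\[
C\int_J\gamma\ge\int_J\frac{r(\bar u+u_r)}{v}\ge\frac{\pi r_0\bar u}{4v}-C\int_J(|a_0|+\delta),
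\]
which is (iii).

By Lemma~\ref{track} and $\tau\ge vt/R$, the error $\zeta$ decays exponentially in $t$, at a rate independent of the initial state and of $\dot p_o$. Finally, $\dot d=\re(e^{i\phi}(v-w))$ and $\dot r=\re(e^{i\phi_r}(v-w_f))$. So \eqref{out} gives $|d-r|\le|\zeta|$ and $|\dot d-\dot r|\le4v|\zeta|/r+|w-w_f|$.
\end{proof}

\begin{cor}\label{circle}
Let $r\equiv r_c$ and $v_o<v$. A range-only controller achieves \eqref{obj} from every initial pose, for every constant target velocity with $|\dot p_o|\le v_o$, if and only if $v\bar u\ge(v+v_o)^2/r_c$.
\end{cor}

\begin{proof}
With $V=|v-w_f|$, formula \eqref{ref} gives
\[
u_r=\frac{2V^3}{r_c(v^2-|w_f|^2+V^2)}.
\]
This increases with $V$ and with $|w_f|$, so its maximum is $(v+v_o)^2/(vr_c)$. Sufficiency follows from Proposition~\ref{moving}.

Conversely, suppose that \eqref{obj} holds for a target of speed $v_o$. As in Corollary~\ref{sharp}, a limit of time shifts of the relative motion has $d\equiv r_c$. Its relative velocity is tangent to this circle and has modulus at least $v-v_o$, so it takes every direction. When it is opposite to $\dot p_o$, its modulus is $v+v_o$. The centripetal acceleration is continuous and at most $v\bar u$, which gives the inequality.
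\end{proof}

This threshold is the known condition for \emph{maintaining} the circle \cite[Lemma 1]{DYXH}; see also \cite{Matveev15}. Corollary~\ref{circle} shows that it suffices for reaching the circle asymptotically from any pose with the range alone.

\section{Examples}\label{s6}

The following thresholds are computed in closed form. Let $v=0.5$ and $\sigma=\sin(0.2t)$.

For the pattern $r=20+1.8\sigma$ simulated in \cite{DYS}, we have $\vp^2=0.1204+0.1296\sigma^2$ and $u_r=\vp/r+0.072\sigma/\vp$. On $0\le\sigma\le1$, the $\sigma$-derivatives of the two terms are at least $-0.003$ and $0.069$. For $\sigma<0$, the terms have opposite signs and moduli at most $0.144$. So $|u_r|$ is largest at $\sigma=1$. By Corollary~\ref{sharp}, this pattern can be tracked around a stationary target if and only if $\bar u\ge0.144+0.5/21.8\approx0.167$. The controller \eqref{ctrl} then tracks it from every pose, including in the case of equality.

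The pattern $r=20+2.5\sigma$ has $\max|\dot r|=v$, so the theorems of \cite{DYS,Matveev15} do not cover it for any $\bar u$. Here $u_r=0.5|\sigma|/r+0.2\sgn\sigma$, and the exact threshold is $\bar u\ge2/9$.

\section{Conclusions}\label{s7}

Around a stationary target, a pattern that is bounded and bounded away from zero can be tracked globally and exponentially from the range alone as soon as the robot is able to fly it. Under \eqref{M}, the same holds for a target with an unknown constant velocity. The results assume the exact model \eqref{robot} and do not keep the robot away from the target during the transient. For a maneuvering target, we have proved only the small-speed error bound of Corollary~\ref{robust}.

\end{document}
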